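# Unbiased Gradients with Optimal Signal-to-Noise Ratio for Metropolis-Adjusted Annealed Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling with $K$ steps defines a variational bound whose gap is of order $1/K$. Its Metropolis steps are commonly discarded during training, because unbiased gradients through them are too noisy. We show that this noise can be avoided. The gradient with respect to the sampler's parameters is $O(1/K)$, and the signal-to-noise ratio (SNR) of the score-function estimator can vanish as $K$ grows. It can vanish even when the effect of each transition on the future is integrated exactly. From an exact covariance formula for the gap, we construct an unbiased estimator with expected cost $O(K)$ and variance $O(K^{-3})$. Its SNR grows as $\sqrt K$, and a constant SNR is available at a cost independent of $K$. The guarantee holds under moment and coupling conditions that cover discrete models and random-walk Metropolis on $\mathbb R^d$. A lower bound, valid also for biased estimators, matches its dependence on $K$, the computational budget and the coupling time.

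**Keywords:** annealed importance sampling · Metropolis–Hastings · signal-to-noise ratio · couplings · minimax lower bounds

## 1 Introduction

Computing a normalizing constant is a basic task in probabilistic machine learning. Annealed importance sampling (AIS; Neal, 2001) approaches it by moving a sample through $K$ distributions with Markov kernels. The expected log weight of the sample is a variational bound. One can therefore try to learn the initial distribution, the annealing path and the kernels by stochastic gradient ascent (Salimans et al., 2015).

The accept–reject decisions make this difficult, and two responses have developed. Thin et al. (2021) keep the decisions and differentiate them with a score-function estimator and a leave-one-out baseline. Geffner and Domke (2021) and Zhang et al. (2021) remove them and reparameterize. The second response changes the objective, gives up invariance of the kernels and requires continuous variables.

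The difficulty increases with $K$, because a tighter bound depends less on the sampler. Rainforth et al. (2018) identified the same effect for importance-weighted bounds with $N$ independent samples. There, cancelling the first-order noise in each sample gives variance $O(N^{-3})$ (Tucker et al., 2019; Liévin et al., 2020), as proved for score-function estimators by Daudel et al. (2026). Those cancellations use independence. To our knowledge, it has remained open whether the Metropolis-adjusted AIS bound has an unbiased, linear-cost gradient estimator whose SNR stays bounded away from zero.

We answer this question positively and determine the optimal rate. Section 2 fixes notation and recalls the simulation tools we need. Section 3.1 expresses the gap through products of two factors of order $1/K$ and derives the size of its gradient. Section 3.2 shows that estimators built along an AIS run can have vanishing SNR, constructs the new estimator, and proves a matching lower bound. Section 4 gives examples and Section 5 concludes. Proofs are in the appendices.

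## 2 Background

Let $\mathsf X$ be a standard Borel space with a $\sigma$-finite reference measure. Densities and kernels may depend on a parameter $\phi$ in an open interval, and $\partial$ denotes $d/d\phi$. Vector parameters are handled coordinatewise.

Let $\gamma_0,\dots,\gamma_K$ be positive integrable functions on $\mathsf X$, and put $u_k=\log\gamma_k-\log\gamma_{k-1}$. For real $t\in(0,K]$ we always write $t=k-1+s$ with $k=\lceil t\rceil$, and we set $\gamma_t=\gamma_{k-1}e^{su_k}$. For $t\in[0,K]$, define
$$Z_t=\int\gamma_t,\qquad \pi_t=\gamma_t/Z_t,\qquad r_t=\partial\log\gamma_t .$$
Let $P_t$ be a Markov kernel that leaves $\pi_t$ invariant for every $\phi$.

AIS draws $X_0\sim\pi_0$ and $X_k\sim P_k(X_{k-1},\cdot)$. Its bound and gap are
$$L_K=\mathbb E\sum_{k=1}^K u_k(X_{k-1}),\qquad \Gamma_K=\log(Z_K/Z_0)-L_K\ge0 .$$
We call $\phi$ an *inference parameter* if $Z_K/Z_0$ does not depend on it. Step sizes, schedules and the parameters of a normalized initial density are of this kind, and for them $\partial L_K=-\partial\Gamma_K$. The SNR of an estimator $G$ is $|\mathbb EG|/\sqrt{\operatorname{Var}G}$.

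Write $Q_{k,n}=P_k\cdots P_{k+n-1}$, with $Q_{k,0}$ the identity. The expected remaining log weight is
$$h_k=\sum_{n=0}^{K-k}Q_{k,n}u_{k+n}=u_k+P_kh_{k+1},\qquad h_{K+1}=0. \tag{1}$$

A *derivative draw* at $(k,x)$ is a random pair $(x',c)$ such that
$$\dot P_kg(x):=\mathbb E\big[c\,(g(x')-g(x))\big]$$
is the derivative of $P_kg(x)$ for fixed $g$. Consider a Metropolis–Hastings kernel with proposal density $q$ and acceptance probability $\alpha$. Since $P_kg(x)=g(x)+\int q\alpha\,(g(x')-g(x))\,dx'$, one can take $x'\sim q(x,\cdot)$ and $c=\partial(q\alpha)/q$.

We use three existing tools.

- Coupled chains give unbiased estimates of stationary expectations (Glynn and Rhee, 2014; Jacob et al., 2020). We use lagged couplings as in Biswas et al. (2019).
- Sums of differences along coupled chains estimate solutions of the Poisson equation. Douc et al. (2022) combine this with the first tool to estimate asymptotic variances, and theirs is the construction closest to ours.
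- A derivative draw followed by recoupling differentiates a Markov chain (Pflug, 1992; Arya et al., 2023). See Wang and Rhee (2026) for recent work on derivatives of stationary means.

The first two tools concern stationary quantities, whereas AIS is never at stationarity. The third applies directly to AIS, but Proposition 1 shows that it does not prevent the loss of SNR.

## 3 Annealed Variational Inference with the Metropolis Correction

### 3.1 The Size of the Gradient

Fix $V:\mathsf X\to[1,\infty)$ and write
$$V(x,y)=\max\{V(x),V(y)\},\qquad [g]_m=\sup_{x,y}\frac{|g(x)-g(y)|}{V(x,y)^m}.$$
A chain is *admissible* if its successive kernels are $P_t,P_t,\dots$ or $P_k,P_{k+1},\dots,P_K,P_K,\dots$. The assumptions involve constants $B,B',R,\sigma\ge0$, an integer $\tau\ge1$, and finite constants $\kappa_p$ for all $p\ge1$.

**(A1)** The Leibniz rule applies. Precisely, $\partial\log Z_t=\pi_t(r_t)$, and for polynomials $g$ in the functions $u_k,h_k$,
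$$\partial(\pi_tg)=\pi_t(\partial g)+\operatorname{Cov}_{\pi_t}(r_t,g),\qquad \partial(P_kg)=P_k\partial g+\dot P_kg .$$
The derivative also commutes with the integral over $t$ in (2) below.

**(A2)** For all $k$, we have $[u_k]_1\le B/K$, $[\partial u_k]_1\le B'/K$ and $[r_k]_1\le R$. Derivative draws at $x$ satisfy $\|c\|_p\le\kappa_p\sigma V(x)$ and $\|V(x')\|_p\le\kappa_pV(x)$.

**(A3)** Admissible chains started at $x$ satisfy $\|V(X_n)\|_p\le\kappa_pV(x)$ for all $n$. Moreover, $\|V\|_{L^p(\pi_t)}\le\kappa_p$, and a point $x_\circ$ with $V(x_\circ)\le\kappa_1$ is known.

**(A4)** Two copies of an admissible chain, started at $x$ and $y$, have a coupling under which they agree from their first meeting time $T$ onwards, and $\|T\|_p\le\kappa_p\tau V(x,y)$.

Thus $B$ measures the length of the annealing path and $\tau$ is a coupling time. Unless stated otherwise, $C$ depends only on $(\kappa_p)$ and on the exponents in the statement at hand. Set
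$$\Lambda=B\tau\,(B'+BR+B\sigma\tau).$$
With $\Delta=u_k(x)-u_k(y)$ and $\dot\Delta=\partial u_k(x)-\partial u_k(y)$, define
$$\Phi_t(x,y,z;H,\dot H)=\dot\Delta\,(H-2s\Delta)+\Delta\dot H+\Delta\,(H-s\Delta)\big(r_t(x)+r_t(y)-2r_t(z)\big).$$

**Theorem 1.** *Under (A1)–(A4), for every $K\ge1$,*
$$\Gamma_K=\int_0^K\operatorname{Cov}_{\pi_t}(u_k,\;h_k-su_k)\,dt. \tag{2}$$
*With $x,y,z$ drawn independently from $\pi_t$,*
$$\partial\Gamma_K=\frac12\int_0^K\mathbb E\,\Phi_t\big(x,y,z;\;h_k(x)-h_k(y),\;\partial h_k(x)-\partial h_k(y)\big)\,dt. \tag{3}$$
*Moreover, $|\partial\Gamma_K|\le C\Lambda/K$.*

Appendix A.2 contains the proof. The point of (3) is that every term of $\Phi_t$ has two factors of order $1/K$. Invariance of the kernels has removed all first-order terms before any sampling takes place.

To see that the order $1/K$ is attained, consider finer and finer discretizations of one path.

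**(A5)** We have $\gamma_k=\gamma^{(k/K)}$ and $P_k=P^{(k/K)}$ for a family indexed by $\beta\in[0,1]$. For each $x$, both $\log\gamma^{(\beta)}(x)$ and $\partial\log\gamma^{(\beta)}(x)$ are continuously differentiable in $\beta$. The measures $\pi^{(\beta)}$, $P^{(\beta)}(x,\cdot)$ and $\dot P^{(\beta)}(x,\cdot)$ are continuous in $\beta$ in total variation.

**Theorem 2.** *Assume (A5), and that (A1)–(A4) hold uniformly in $K$ and $\phi$. Put $U^{(\beta)}=\frac{d}{d\beta}\log\gamma^{(\beta)}$ and*
$$\mathcal E(\phi)=\int_0^1\Big\{\tfrac12\operatorname{Var}_{\pi^{(\beta)}}U^{(\beta)}+\sum_{n\ge1}\operatorname{Cov}_{\pi^{(\beta)}}\big(U^{(\beta)},(P^{(\beta)})^nU^{(\beta)}\big)\Big\}\,d\beta .$$
*Then $K\Gamma_K\to\mathcal E$, the function $\mathcal E$ is Lipschitz, and $K\partial\Gamma_K(\phi)\to\mathcal E'(\phi)$ for almost every $\phi$.*

The proof is in Appendix A.3. The functional $\mathcal E$ is familiar from linear response theory (Sivak and Crooks, 2012) and, for perfectly mixing kernels, from Grosse et al. (2013). We need the statement about derivatives. When $\mathcal E'\neq0$, it shows that an unbiased estimator must have variance $O(K^{-2})$ merely to keep its SNR from vanishing.

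### 3.2 Gradient Estimators

#### 3.2.1 Estimators built along an AIS run

The difficulty already appears with two states. Take
$$\mathsf X=\{-1,1\},\qquad\gamma_t(b)=e^{tb/K},\qquad P_t=(1-\lambda)\,\mathrm{Id}+\lambda\pi_t, \tag{4}$$
with parameter $\phi=\lambda\in(0,1)$. Step $k$ refreshes the state when an independent Bernoulli($\lambda$) decision $I_k$ equals one.

The score-function estimator, with any baseline $b_0$ independent of the run, is
$$G^{\rm SF}=\Big(\sum_{k=1}^Ku_k(X_{k-1})-b_0\Big)\sum_{k=1}^{K-1}\frac{I_k-\lambda}{\lambda(1-\lambda)}.$$
An idealized recoupling estimator integrates each derivative draw and its entire future exactly:
$$G^{\rm RC}=\sum_{k=1}^{K-1}\dot P_kh_{k+1}(X_{k-1}).$$
Both are unbiased for $\partial L_K$.

**Proposition 1.** *In model (4), for $K\ge2$,*
$$0<\partial L_K\le\frac1{\lambda^2K},\qquad \operatorname{Var}G^{\rm SF}\ge\frac45,\qquad \operatorname{Var}G^{\rm RC}\ge\frac1{5K}.$$

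See Appendix B.1. The two SNRs are $O(1/K)$ and $O(1/\sqrt K)$. Adding conditionally centred simulation noise to $G^{\rm RC}$ can only increase its variance.

#### 3.2.2 An estimator built from the covariance formula

We estimate (3) using three routines. Every call uses fresh randomness.

**Weighted draw for $\pi_t$.** Draw $X_0\sim P_t^\tau(x_\circ,\cdot)$ and set $Y_0=x_\circ$. Run the coupled chains with kernel $P_t$ until they meet at time $T$. With $J=\lceil T/\tau\rceil$, form
$$\hat\pi_t=\delta_{x_\circ}+\sum_{j=0}^{J-1}\big(\delta_{X_{j\tau}}-\delta_{Y_{j\tau}}\big).$$
Choose one of these $2J+1$ terms uniformly. Return its location $\xi$ and the weight $\omega=\pm(2J+1)$, with the sign of the chosen term.

**Coupled difference.** Start coupled chains at $(X_0,Y_0)=(x,y)$ with kernels $P_k,P_{k+1},\dots$. With $N=\min\{T,K-k+1\}$, return
$$D_k(x,y)=\sum_{n<N}\big(u_{k+n}(X_n)-u_{k+n}(Y_n)\big).$$
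Set $D_{K+1}=0$.

**Differentiated coupled difference.** Let $F_k(x)=c\,D_{k+1}(x',x)$, where $(x',c)$ is a derivative draw at $(k,x)$. Run coupled chains as above and take independent Bernoulli($1/\tau$) variables $\chi_n$. Return
$$\dot D_k(x,y)=\sum_{n<N}\Big\{\partial u_{k+n}(X_n)-\partial u_{k+n}(Y_n)+\tau\chi_n\big(F_{k+n}(X_n)-F_{k+n}(Y_n)\big)\Big\}.$$
The terms $F_{k+n}$ are simulated only when $\chi_n=1$. The coupling itself is never differentiated.

Now draw $t$ uniformly on $(0,K)$. Take three independent weighted draws $(x,\omega_x)$, $(y,\omega_y)$, $(z,\omega_z)$ for $\pi_t$, and output
$$\widehat G=-\frac K2\,\omega_x\omega_y\omega_z\;\Phi_t\big(x,y,z;\,D_k(x,y),\,\dot D_k(x,y)\big). \tag{5}$$
We measure cost in *steps*. A step is one transition, coupled transition or derivative draw, together with a bounded number of evaluations of the densities and their derivatives.

**Theorem 3.** *Assume (A1)–(A4), with couplings that can be simulated step by step. For every $K\ge1$,*
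$$\mathbb E\widehat G=-\partial\Gamma_K,\qquad \mathbb E\widehat G^2\le\frac{C\Lambda^2}{K^2},\qquad \mathbb E[\mathrm{cost}]\le C\tau .$$
*Hence, for $M\ge\tau$, the average $\widehat G_M$ of $\lceil M/\tau\rceil$ independent copies is unbiased, has expected cost at most $CM$, and satisfies*
$$\operatorname{Var}\widehat G_M\le\frac{C\Lambda^2\tau}{K^2M}. \tag{6}$$

The proof is in Appendix B.2. Taking $M=K\ge\tau$ gives variance $O(K^{-3})$ for the cost of a constant number of AIS runs. Consider an inference parameter at which the limit in Theorem 2 holds and is nonzero. The SNR there is at least of order $\sqrt K$.

The estimator has three further properties.

1. *The coupling time need not be known.* Assumption (A4) holds for any other integer $\tau'\ge1$ after multiplying $\kappa_p$ by $\max\{1,\tau/\tau'\}$. Running the routines with $\tau'$ therefore preserves unbiasedness and the rate in $K$.
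2. *Its variance vanishes when all the $\pi_k$ coincide.* Then $\Delta=D_k=0$, so $\widehat G=0$. This is the "sticking the landing" property of Roeder et al. (2017).
3. *Model parameters are covered.* In general, $\partial L_K=\pi_K(r_K)-\pi_0(r_0)-\partial\Gamma_K$. By Lemma 2 below, a weighted draw gives the unbiased estimate $r_j(x_\circ)+\omega(r_j(\xi)-r_j(x_\circ))$ of $\pi_j(r_j)$. Its variance is at most $CR^2$, whatever $K$ is.

When couplings exist but cannot be simulated, almost the same mean squared error is attainable with a small bias. Fix an integer $\ell\ge\tau$ and change the routines as follows. A weighted draw becomes $\xi\sim P_t^\ell(x_\circ,\cdot)$ with $\omega=1$. Paired chains run independently, with $N=\min\{\ell,K-k+1\}$. In $\dot D_k$ and in the law of $\chi_n$, the value $\ell$ replaces $\tau$.

**Proposition 2.** *Assume (A1)–(A4). Let $\varepsilon\in(0,1)$, $M\ge\tau$ and $\ell=\tau\lceil(M/\tau)^{\varepsilon/5}\rceil$. The average of $\lceil M/\ell\rceil$ modified estimators has expected cost at most $CM$. Its mean squared error for $-\partial\Gamma_K$ is at most $C_\varepsilon(\Lambda/K)^2(\tau/M)^{1-\varepsilon}$.*

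Appendix B.3 gives the proof.

#### 3.2.3 A matching lower bound

We now allow any randomized algorithm, biased or not. It knows the proposal kernels and may evaluate the unnormalized densities at adaptively chosen points of an ambient space. The densities are zero outside $\mathsf X$.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let $\sigma>0$, $\tau\ge8$, $K\ge2\tau$ and $M\ge\tau$. There is a family of finite-state Metropolis–Hastings annealing samplers with common proposals that satisfy (A1)–(A4) with*
$$V\equiv1,\qquad B=2,\qquad B'=R=0,$$
*the given $\sigma,\tau$, and absolute constants $\kappa_p$. If an estimator $G$ makes at most $M$ evaluations in expectation on every member, then on some member*
$$\mathbb E(G-\partial L_K)^2\ge c_*\,\frac{\sigma^2\tau^5}{K^2M}.$$

The proof is in Appendix B.4. On this class $\Lambda=4\sigma\tau^2$, so (6) equals $C\sigma^2\tau^5/(K^2M)$. The two bounds agree in $K$, $M$, $\tau$ and $\sigma$.

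#### 3.2.4 Discussion

For model (4) with fixed $\lambda$, the estimators compare as follows. The last column allows averaging of independent replications.

| Estimator | Variance at cost $O(K)$ | SNR | Steps needed for SNR $\ge1$ |
|---|---|---|---|
| Score function with baseline | $\Omega(1)$ | $O(K^{-1})$ | $\Omega(K^3)$ |
| Idealized recoupling | $\Omega(K^{-1})$ | $O(K^{-1/2})$ | $\Omega(K^2)$ |
| Estimator (5) | $O(K^{-3})$ | $\Omega(K^{1/2})$ | $O(1)$ |

The last entry is possible because (5) does not need a complete AIS trajectory. More generally, the rescaled objective $K\Gamma_K$ has unbiased stochastic gradients whose second moment and expected cost are both bounded independently of $K$.

## 4 Examples

### 4.1 Discrete Models

On a finite space, (A1) holds wherever the densities and transition probabilities are continuously differentiable in $\phi$. Take $V\equiv1$, so that (A3) is automatic.

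Suppose $\mathsf X=\{-1,1\}^d$ and each $P_t$ has a coupling that contracts expected Hamming distance by a factor $1-\delta/d$. This is the usual condition for rapid mixing of single-site updates. From any pair of states, the chains then meet within $\tau=\lceil(d/\delta)\log(2d)\rceil$ steps with probability at least $1/2$. So $T/\tau$ is dominated by a geometric variable, and (A4) holds with absolute constants. If $B,B',R,\sigma$ and $1/\delta$ are polynomial in $d$, so is the constant in (6).

### 4.2 Random-Walk Metropolis

**Proposition 3.** *Let $\mathsf X=\mathbb R^d$ and $\gamma_k=e^{-\psi_k}$. Suppose that, for constants $L,\mu>0$ and all $k$, the map $\nabla\psi_k$ is $L$-Lipschitz and*
$$|\nabla\psi_k(0)|\le L,\qquad \langle x,\nabla\psi_k(x)\rangle\ge\mu|x|^2-L .$$
*Let $P_t$ be the Metropolis kernel with proposal $\mathcal N(x,\eta^2I)$. Couple the proposals maximally and share the acceptance uniform. Then, for every $j\ge1$, (A3) and (A4) hold with $V(x)=(1+|x|)^j$ and constants independent of $K$.*

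The proof, in Appendix C, is a standard drift argument. No convexity is needed. With this choice of $V$, (A2) asks only for polynomial growth, uniformly in $K$.

## 5 Conclusion

The Metropolis correction is compatible with accurate unbiased gradients of the annealed bound. At linear cost, the optimal variance for inference parameters is of order $K^{-3}$.

The result has limits. Exact unbiasedness relies on a coupling that can be simulated. Kernel derivatives must be available as derivative draws, which is not immediate for Hamiltonian proposals. Optimality is in the worst case, and we have not shown that the dependence on $B$, $B'$ and $R$ is sharp. The analysis is theoretical, and the practical size of the constants remains to be measured.

## Appendix A: Proofs for Section 3.1

### A.1 A coupling estimate

**Lemma 1.** *Consider coupled admissible chains started at $(x,y)$. Put $v=V(x,y)$ and $V_n=V(X_n,Y_n)$. For $m,p,q\ge1$,*
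$$\|V_n^m\mathbf 1_{T>n}\|_p\le Cv^{m+q}(1+n/\tau)^{-q},\qquad \Big\|\sum_{n<T}V_n^m\Big\|_p\le C\tau v^{m+1}. \tag{7}$$
*If $Q$ is the product of the first $n$ kernels, then*
$$[Qg]_{m+q}\le C(1+n/\tau)^{-q}[g]_m. \tag{8}$$

*Proof.* Assumption (A3) gives $\|V_n^m\|_{2p}\le Cv^m$. Markov's inequality for $T^{2pq}$ and (A4) give $\mathbb P(T>n)^{1/(2p)}\le C(1+n/(\tau v))^{-q}$. By Cauchy–Schwarz,
$$\|V_n^m\mathbf 1_{T>n}\|_p\le Cv^m\big(1+n/(\tau v)\big)^{-q}.$$
Since $1+n/\tau\le v(1+n/(\tau v))$, the first bound in (7) follows. Summing the display over $n$ with $q=2$ gives the second. Finally, $|Qg(x)-Qg(y)|\le[g]_m\,\mathbb E[V_n^m\mathbf 1_{T>n}]$, which gives (8). ∎

### A.2 Proof of Theorem 1

Differentiating the recursion in (1) and iterating gives
$$\partial h_k=\sum_{n=0}^{K-k}Q_{k,n}f_{k+n},\qquad f_k:=\partial u_k+\dot P_kh_{k+1}. \tag{9}$$
By (A2) and Cauchy–Schwarz,
$$[\dot P_kg]_{m+1}\le C\sigma[g]_m. \tag{10}$$
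Apply the second bound of (7) to (1), then use (10), then apply (7) to (9). This yields
$$[h_k]_2\le\frac{CB\tau}K,\qquad [f_k]_3\le\frac{C(B'+B\sigma\tau)}K,\qquad [\partial h_k]_4\le\frac{C\tau(B'+B\sigma\tau)}K. \tag{11}$$
In particular, all functions below are integrable by (A3).

Invariance gives $\pi_k(h_k)=\pi_k(u_k)+\pi_k(h_{k+1})$. Since $L_K=\pi_0(h_1)$ and $h_{K+1}=0$,
$$L_K=\sum_{k=1}^K\big\{\pi_{k-1}(h_k)-\pi_k(h_{k+1})\big\}=\sum_{k=1}^K\big\{\pi_k(u_k)-(\pi_k-\pi_{k-1})(h_k)\big\}. \tag{12}$$
For $t\in(k-1,k)$, the usual exponential-family identities read
$$\frac d{dt}\log Z_t=\pi_t(u_k),\qquad \frac d{dt}\pi_t(g)=\operatorname{Cov}_{\pi_t}(u_k,g).$$
The differentiation is justified by $\gamma_t\le\gamma_{k-1}+\gamma_k$. Integrating, by parts in the second case, gives
$$(\pi_k-\pi_{k-1})(h_k)=\int_{k-1}^k\operatorname{Cov}_{\pi_t}(u_k,h_k)\,dt,$$
$$\log\frac{Z_k}{Z_{k-1}}=\pi_k(u_k)-\int_{k-1}^ks\operatorname{Var}_{\pi_t}(u_k)\,dt .$$
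Together with (12), these prove (2).

Write a tilde for centring under $\pi_t$. By (A1),
$$\partial\operatorname{Cov}_{\pi_t}(u,g)=\operatorname{Cov}_{\pi_t}(\partial u,g)+\operatorname{Cov}_{\pi_t}(u,\partial g)+\pi_t(\tilde u\,\tilde g\,\tilde r_t).$$
For independent $x,y,z\sim\pi_t$, put $W=(u(x)-u(y))(g(x)-g(y))$. Then
$$\operatorname{Cov}_{\pi_t}(u,g)=\tfrac12\mathbb EW,\qquad \pi_t(\tilde u\,\tilde g\,\tilde r_t)=\tfrac12\mathbb E\big[W\,(r_t(x)+r_t(y)-2r_t(z))\big].$$
Taking $u=u_k$ and $g=h_k-su_k$ proves (3).

Finally, $r_t=(1-s)r_{k-1}+sr_k$, so $[r_t]_1\le R$. By (A2) and (11), the integrand in (3) satisfies
$$|\Phi_t|\le C\Lambda K^{-2}\big(V(x)V(y)V(z)\big)^5. \tag{13}$$
Integrating and using (A3) gives $|\partial\Gamma_K|\le C\Lambda/K$. ∎

### A.3 Proof of Theorem 2

In this proof, constants may depend on all the constants in the assumptions. We use the following fact. Suppose signed measures $\nu_K$ converge to $\nu$ in total variation and $\sup_K|\nu_K|(V^{m+1})<\infty$. If $g_K\to g$ pointwise and $|g_K|\le CV^m$, then $\nu_K(g_K)\to\nu(g)$. Indeed, bounded convergence handles $\{V\le A\}$, and the complement contributes $O(1/A)$ uniformly in $K$.

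Write $\bar g=g-g(x_\circ)$. Replacing functions by their barred versions changes neither (2) nor (3). Fix $\beta\in(0,1)$ and any integers $k=k(K)$ with $k/K\to\beta$. By (A5), the functions $K\bar u_k$, $K\overline{\partial u_k}$ and $\bar r_k$ converge pointwise, the first to $\bar U^{(\beta)}$. By (A2), they are bounded by $CV$.

Induction on $n$, using the fact above and (A3), shows that
$$KQ_{k,n}\bar u_{k+n}\to(P^{(\beta)})^n\bar U^{(\beta)}\quad\text{pointwise}.$$
By (8), the $n$th term of the series for $K\bar h_k$ is at most $CV^3(1+n/\tau)^{-2}$ in absolute value. We may therefore pass to the limit term by term in that series. The same fact, applied to $\dot P_k(x,\cdot)$, shows that $K\bar f_k$ converges pointwise. Repeating the series argument with (9) shows that $K\overline{\partial h_k}$ converges pointwise.

For $|g|\le1$ we have $|\frac d{dt}\pi_t(g)|\le C/K$. Hence $\pi_{k-1+s}\to\pi^{(\beta)}$ in total variation for each $s$. By (2), with $k=\lceil K\beta\rceil$,
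$$K\Gamma_K=\int_0^1\!\!\int_0^1\operatorname{Cov}_{\pi_{k-1+s}}\big(K\bar u_k,\;K\bar h_k-sK\bar u_k\big)\,ds\,d\beta .$$
The integrand is bounded and converges, which gives $K\Gamma_K\to\mathcal E$. In the same way, (3) and (13) show that $K\partial\Gamma_K(\phi)$ converges boundedly to some $e(\phi)$.

Each $K\Gamma_K$ has a bounded derivative, so it is the integral of that derivative. Bounded convergence gives $\mathcal E(\phi_2)-\mathcal E(\phi_1)=\int_{\phi_1}^{\phi_2}e$. Thus $\mathcal E$ is Lipschitz and $\mathcal E'=e$ almost everywhere. ∎

## Appendix B: Proofs for Section 3.2

### B.1 Proof of Proposition 1

Here $u_k(b)=b/K$, and $\pi_k$ has mean $m_k=\tanh(k/K)$. The recursion $\mathbb EX_k=(1-\lambda)\mathbb EX_{k-1}+\lambda m_k$ gives
$$\mathbb EX_k=m_k-\sum_{j=1}^k(m_j-m_{j-1})(1-\lambda)^{k-j+1}.$$
Summing over $k$ and using $m_0=0$,
$$L_K(\lambda)=\frac1K\sum_{k=0}^{K-1}m_k-\frac1K\sum_{n=1}^{K-1}(1-\lambda)^nm_{K-n}. \tag{14}$$
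The bound on $\partial L_K$ follows from $\sum_{n\ge1}n(1-\lambda)^{n-1}=\lambda^{-2}$.

Given the decisions $(I_k)$, the run consists of constant stretches with independent values. Each value has variance at least $1-\tanh^2(1)>2/5$, and the lengths sum to $K$. The log weight therefore has conditional variance at least $2/(5K)$. The score sum is a function of the decisions and has second moment $(K-1)/(\lambda(1-\lambda))\ge4(K-1)$. Conditioning on the decisions and on $b_0$ gives
$$\operatorname{Var}G^{\rm SF}\ge\frac{8(K-1)}{5K}\ge\frac45 .$$

Next, $\dot P_kh_{k+1}(b)=w_k(m_k-b)/K$, where $w_k=\sum_{n=0}^{K-k-1}(1-\lambda)^n\ge1$ for $k<K$. For $i\le j$ we have $\operatorname{Cov}(X_i,X_j)=(1-\lambda)^{j-i}\operatorname{Var}X_i\ge0$, and $\operatorname{Var}X_i\ge2/5$. Hence $\operatorname{Var}G^{\rm RC}\ge2(K-1)/(5K^2)\ge1/(5K)$. ∎

### B.2 Proof of Theorem 3

**Lemma 2.** *A weighted draw $(\xi,\omega)$ for $\pi_t$ has expected cost at most $C\tau$. For $m,p\ge1$, it satisfies $\|\omega V(\xi)^m\|_p\le C$. If $g/V^m$ is bounded, then $\mathbb E[\omega g(\xi)]=\pi_t(g)$.*

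*Proof.* By (A3), $V(X_0,Y_0)$ has bounded moments of every order. The cost is $\tau+T$, whose mean is at most $C\tau$ by (A4). Applying (7) conditionally on $X_0$ gives
$$\|V_{j\tau}^m\mathbf 1_{T>j\tau}\|_p\le C(1+j)^{-2}.$$
Let $S$ be the sum of $V^m$ over the $2J+1$ locations in $\hat\pi_t$. The display shows that $S$ has bounded moments of every order. Since $V\ge1$, we have $|\omega|\le S$, and so $|\omega|V(\xi)^m\le S^2$. This proves the moment bound.

The same summability justifies Fubini's theorem in
$$\mathbb E[\omega g(\xi)]=\mathbb E\hat\pi_t(g)=g(x_\circ)+\sum_{j\ge0}\big(P_t^{(j+1)\tau}g-P_t^{j\tau}g\big)(x_\circ)=\lim_{j\to\infty}P_t^{j\tau}g(x_\circ).$$
By invariance, $P_t^ng(x_\circ)-\pi_t(g)=\int(P_t^ng(x_\circ)-P_t^ng(y))\,\pi_t(dy)$. This tends to zero by (8) and (A3). ∎

**Lemma 3.** *Put $v=V(x,y)$. The variables $D_k(x,y)$ and $\dot D_k(x,y)$ have means $h_k(x)-h_k(y)$ and $\partial h_k(x)-\partial h_k(y)$. Their expected costs are at most $C\tau v^2$, and*
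$$\|D_k(x,y)\|_2\le\frac{CB\tau}Kv^2,\qquad\|\dot D_k(x,y)\|_2\le\frac{C\tau(B'+B\sigma\tau)}Kv^4 .$$

*Proof.* The chains agree after time $T$, so the sum defining $D_k$ can be extended to all $n\le K-k$. Its mean then follows from (1). Its norm bound follows from $|D_k|\le(B/K)\sum_{n<T}V_n$ and (7). Its expected cost is at most $C\tau v$ by (A4).

Conditioning on the derivative draw and using (A2), we obtain
$$\mathbb EF_k(x)=\dot P_kh_{k+1}(x),\qquad \|F_k(x)\|_2\le\frac{CB\sigma\tau}KV(x)^3 .$$
The expected cost of $F_k(x)$ is at most $C\tau V(x)$.

Given the outer pair of chains, $\dot D_k$ therefore has mean $\sum_{n<N}(f_{k+n}(X_n)-f_{k+n}(Y_n))$. Extending this sum to all $n\le K-k$ and using (9) gives the claimed mean.

The terms involving $\partial u$ have total $L^2$ norm at most $CB'\tau v^2/K$ by (7). Given the outer chains, the terms involving $F$ are independent across $n$. Bounding their squared mean and their variance separately, their sum has conditional second moment at most
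$$C\Big(\frac{B\sigma\tau}K\Big)^2\Big\{\Big(\sum_{n<T}V_n^3\Big)^2+\tau\sum_{n<T}V_n^6\Big\}.$$
By (7), the expression in braces has expectation at most $C\tau^2v^8$. This proves the norm bound.

The calls at index $n$ occur with probability $1/\tau$ and have conditional expected cost at most $C\tau V_n$. Their total expected cost is at most $C\,\mathbb E\sum_{n<T}V_n\le C\tau v^2$. ∎

*Proof of Theorem 3.* Condition on $t$ and on the three weighted draws. Since $\Phi_t$ is affine in $(H,\dot H)$, Lemma 3 shows that its conditional mean in (5) is the integrand of (3). By (13), we may apply Lemma 2 to $x$, $y$ and $z$ in turn. This replaces the weighted draws by independent draws from $\pi_t$. Averaging over $t$ gives $\mathbb E\widehat G=-\partial\Gamma_K$.

By (A2) and Lemma 3, the conditional second moment of $\Phi_t$ is at most $C\Lambda^2K^{-4}(V(x)V(y)V(z))^{10}$. The weighted draws are independent given $t$, so Lemma 2 yields
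$$\mathbb E\widehat G^2\le\frac{C\Lambda^2}{K^2}\,\sup_t\big(\mathbb E[\omega^2V(\xi)^{10}]\big)^3\le\frac{C\Lambda^2}{K^2}.$$
The expected cost is at most $C\tau(1+\mathbb EV(x,y)^2)$. This is at most $C\tau$ by Lemma 2, because $|\omega|\ge1$. Averaging independent copies gives (6). ∎

### B.3 Proof of Proposition 2

Each sum now has at most $\ell$ terms. Repeat the moment and cost calculations of Lemma 3, using (A3) in place of (7). They give the same bounds with $\ell$ in place of $\tau$. One modified estimator therefore has expected cost at most $C\ell$ and second moment at most $C(\Lambda/K)^2(\ell/\tau)^4$.

The means of the modified $D_k$ and $\dot D_k$ are differences of the functions
$$h_k^\ell=\sum_nQ_{k,n}u_{k+n},\qquad \dot h_k^\ell=\sum_nQ_{k,n}\big(\partial u_{k+n}+\dot P_{k+n}h^\ell_{k+n+1}\big),$$
where both sums run over $n<\min\{\ell,K-k+1\}$. Fix $q\ge1$ and put $\theta=(\tau/\ell)^q$. Summing (8), with exponent $q+1$, over $n\ge\ell$ gives
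$$[h_k-h_k^\ell]_{q+2}\le C\theta B\tau/K .$$
The difference $\partial h_k-\dot h_k^\ell$ has two parts. One is the tail of (9), which is bounded in the same way using (11). The other comes from replacing $h$ by $h^\ell$, and is bounded using (10) and (7). Together they give
$$[\partial h_k-\dot h_k^\ell]_{q+4}\le C\theta\tau(B'+B\sigma\tau)/K .$$
These replacements change (3) by at most $C\theta\Lambda/K$. They also preserve (13), with a larger power of $V$.

Next, (8) and (A3) give $|P_t^\ell g(x_\circ)-\pi_t(g)|\le C\theta[g]_m$. Changing the laws of $x$, $y$ and $z$ one at a time therefore contributes a further $C\theta\Lambda/K$. The mean squared error of the average is at most
$$C(\Lambda/K)^2\big\{(\ell/\tau)^5\,\tau/M+(\tau/\ell)^{2q}\big\}.$$
Taking $q=3/\varepsilon$ proves the error bound. The cost bound follows from $\ell\le2M$. ∎

### B.4 Proof of Theorem 4

**The family.** Let $n$ be large. Members are indexed by sets $A\subset\{1,\dots,n\}$ with $1\in A$ and $a:=|A|/n\in[1/\tau,4/\tau]$. On $\{-1,1\}\times\{1,\dots,n\}$, put
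$$\gamma_t(b,i)=e^{tb/K}\mathbf 1_{i\in A},\qquad \mathsf X=\{-1,1\}\times A,\qquad x_\circ=(1,1).$$
Let $\rho_t(b)\propto e^{tb/K}$ and $\phi\in(0,1/(2\sigma))$. From $(b,i)$, draw $b'\sim\rho_t$ and draw $i'$ uniformly from $\{1,\dots,n\}$. Propose $(b',i')$ with probability $1/2$, propose $(b',i)$ with probability $\sigma\phi$, and stay otherwise. The proposal does not depend on $A$. The gradient is to be estimated at $\phi=1/(\sigma\tau)$.

Between distinct states of $\mathsf X$, the proposal probability is $\rho_t(b')(1/(2n)+\sigma\phi\mathbf 1_{i=i'})$. The Metropolis–Hastings rule therefore accepts exactly those proposals that lie in $\mathsf X$. A derivative draw is given by $x'=(b',i)$ and $c=\sigma$. Chains that share all random numbers meet with probability at least $a/2\ge1/(2\tau)$ at each step. Since $u_k(b,i)=b/K$, assumptions (A1)–(A4) hold as stated.

**Sensitivity to $a$.** The first coordinate follows model (4) with $\lambda=a/2+\sigma\phi\le3/\tau$. Differentiate (14) twice and keep the terms with index at most $\tau$. Using $K\ge2\tau$ and $\tau\ge8$,
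$$-L_K''(\lambda)\ge\frac{\tanh(1/2)}K\Big(1-\frac3\tau\Big)^\tau\,\sum_{j=2}^\tau j(j-1)\ge\frac{c_1\tau^3}K$$
for an absolute constant $c_1>0$. The target $g(a)=\sigma L_K'(a/2+1/\tau)$ is thus decreasing, with $|g'|\ge c_1\sigma\tau^3/(2K)$.

**Reduction to a test.** Put
$$\delta=\frac1{4\sqrt{\tau M}}\le\frac1{4\tau},\qquad a_0=\frac2\tau,\qquad a_1=a_0+\delta .$$
Under hypothesis $j\in\{0,1\}$, include each of $2,\dots,n$ in $A$ independently with probability $a_j$. Choose $n$ so large that $|a-a_j|\le\delta/4$ with probability at least $0.99$ under each hypothesis. Sets with this property belong to the family. Their targets under the two hypotheses are separated by at least
$$\Theta=\frac{c_1\sigma\tau^3\delta}{4K}.$$

Suppose $G$ has mean squared error at most $\Theta^2/40$ on every member. Threshold it at the midpoint of the separation. On the sets just described, this test errs with probability at most $1/10$. Stop the algorithm, with an arbitrary answer, if it attempts more than $10M$ evaluations. By Markov's inequality, this adds at most $1/10$ to the error. The stopped test errs with probability at most $0.21$ under each hypothesis. Its two transcript laws are therefore at total variation distance at least $0.58$.

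On the other hand, an evaluation reveals at most one new membership bit. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most
$$10M\cdot\frac{\delta^2}{a_0(1-a_0)}\le\frac5{12}.$$
Pinsker's inequality bounds the total variation distance by $\sqrt{5/24}<0.46$, a contradiction. Some member therefore has mean squared error greater than $\Theta^2/40=c_*\sigma^2\tau^5/(K^2M)$. ∎

## Appendix C: Proof of Proposition 3

Constants here may depend on $d,L,\mu,\eta,j,p$. The hypotheses are preserved by convex combinations, so they hold for $\psi_t=-\log\gamma_t$.

Let $\mathcal V(x)=e^{\theta|x|}$ and $\zeta\sim\mathcal N(0,\eta^2I)$. Then
$$\frac{P_t\mathcal V(x)}{\mathcal V(x)}-1=\mathbb E\big[\alpha_t(x,x+\zeta)\,(e^{\theta(|x+\zeta|-|x|)}-1)\big].$$
Take any sequence of potentials satisfying the hypotheses, and any points with $|x|\to\infty$. Along a subsequence, $x/|x|\to\mathbf e$ and $\nabla\psi_t(x)/|\nabla\psi_t(x)|\to\mathbf e'$, where $\langle\mathbf e,\mathbf e'\rangle\ge\mu/L$. The gradient is Lipschitz and its norm diverges, so $\alpha_t(x,x+\zeta)\to\mathbf 1_{\langle\mathbf e',\zeta\rangle<0}$ almost surely. By dominated convergence, for $\theta\le1$ the display tends to
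$$\mathbb E\big[\mathbf 1_{\langle\mathbf e',\zeta\rangle<0}(e^{\theta\langle\mathbf e,\zeta\rangle}-1)\big]\le-\frac{\theta\eta\mu}{L\sqrt{2\pi}}+C\theta^2 .$$
This is negative for small $\theta$. Since also $P_t\mathcal V/\mathcal V\le\mathbb Ee^{\theta|\zeta|}$, there are $\rho<1$ and $b<\infty$ such that
$$P_t\mathcal V\le\rho\mathcal V+b\qquad\text{for all }t\text{ and }K.$$
The standard consequences of this drift inequality are $\pi_t(\mathcal V)\le b/(1-\rho)$ and $\mathbb E\mathcal V(X_n)\le C\mathcal V(x)$. The second gives $\mathbb P(|X_n|>|x|+z)\le Ce^{-\theta z}$. Hence (A3) holds with $x_\circ=0$.

Put $S=\mathcal V(x)+\mathcal V(y)$. On $\{S\le4b/(1-\rho)\}$, the two proposals coincide inside a fixed ball with probability bounded below. The acceptance probabilities are also bounded below there. So the chains meet in one step with probability at least some $\epsilon>0$.

Let $H=4b/\epsilon$ and $\mathcal W=\mathbf 1_{x\ne y}(H+S)$. For $x\neq y$, the mean of $\mathcal W$ after one step is at most
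$$(1-\epsilon/2)H+\rho S\quad\text{if }S\le\frac{4b}{1-\rho},\qquad H+\frac{1+\rho}2S\quad\text{otherwise}.$$
Since $S\ge2$, both are at most $\rho_1\mathcal W$ for some $\rho_1<1$. Thus $\mathbb P(T>n)\le CS\rho_1^n$, which gives $\|T\|_p\le C(1+\max\{|x|,|y|\})$. This is (A4). ∎
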